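# Stochastic Parity Games with Many Models of the Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study turn-based stochastic games in which Player 0 does not know which of $k$ models describes the environment. A model restricts the distribution at each environment configuration to a convex set, from which an adversary chooses adaptively and unobserved. Each model has its own parity condition, and one strategy, possibly with infinite memory, must win each condition almost-surely or limit-surely in its model. Sure winning is the almost-sure criterion in the unrestricted model. Sure-almost-sure games, sure-limit-sure games, multiple-environment MDPs and $(s,a)$-rectangular robust MDPs are special cases.

Our main results are as follows. (a) For arbitrary compact convex sets, we give a finite characterization of the winning region and show that pure strategies suffice. (b) For rational polytopes, deciding the winner is PSPACE-complete, and coNP-complete for every fixed $k\ge2$. (c) For rational polytopes, the supremum probability that can be guaranteed in one further model, subject to all these requirements, is rational and computable in exponential time.

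In these games even almost-sure winning depends on the numerical probabilities. The proofs rest on a duality: either Player 0 can bet against a group of models at no risk, or the adversary can imitate all of them at once.

## 1 Introduction

**Stochastic games and their models.** Stochastic games with parity conditions are a standard setting for synthesizing controllers against an environment that is partly random and partly hostile. A guarantee obtained in such a game is only as reliable as the probabilities put into it. Beyond worst-case synthesis [7] therefore asks for two guarantees: a critical condition must hold on all plays, and a desirable one must hold with high probability. For parity conditions this was solved in MDPs by Berthon, Randour and Raskin [5]. Chatterjee and Piterman [12] showed that in games both sure-almost-sure and sure-limit-sure winning are coNP-complete.

**Combination of many models.** A sure-almost-sure objective reads one graph under two models. One model trusts the probabilities completely, and the other does not trust them at all. A designer usually knows more than these two extremes: a nominal estimate, a confidence region around it, and several fault modes, each known only up to some error. Each of them calls for its own guarantee.

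This leads to *multi-model games*. A model assigns a convex set of distributions to each environment configuration, and it comes with a parity condition and a winning criterion. The adversary secretly picks a model and then, at every step, secretly picks a distribution that the model allows. Player 0 sees only the configurations. The models need not be nested.

**Previous results and open questions.** A multi-model game has partial observation. For partial observation in general, almost-sure co-Büchi winning and limit-sure reachability are undecidable, even without an adversary [3, 17]. Three special cases have been solved, by different methods (Table 1):

- the two extreme models [5, 12, 16];
- multiple-environment MDPs (MEMDPs), where each model fixes the probabilities exactly and all models share one condition [9, 19, 22, 23];
- robust MDPs, which have a single model [1].

None of them has an adversary who must keep several incomparable models believable through hidden choices. To the best of our knowledge, decidability was not known even for two interval models with different parity conditions.

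| Setting | Models | Conditions | Complexity |
|---|---|---|---|
| Sure with almost-sure or limit-sure [12] | worst case and nominal | one per model | coNP-complete |
| MEMDPs [9, 22, 23] | $k$, exact probabilities | shared | PSPACE-complete |
| Robust MDPs [1] | one | one | quasi-polynomial |
| **This work** | **$k$, polytopes** | **one per model, any mix of criteria** | **PSPACE-complete; coNP-complete for fixed $k\ge2$** |

*Table 1. Qualitative winning for parity conditions, with general strategies.*

**Our results.**

1. For compact convex models and any mix of criteria, we characterize the winning region by the absence of a finite, memoryless object that we call a *spoiler* (Theorem 4.1). Pure strategies suffice.
2. For rational polytopes, deciding the winner is PSPACE-complete, and coNP-complete for every fixed $k\geq2$ (Corollary 4.5). Thus any fixed number of models has the same complexity as the two models of [12].
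3. For rational polytopes, the supremum probability that can be guaranteed in one model, subject to qualitative requirements in all the others, is rational and computable in exponential time (Theorem 5.1).

Supports no longer determine almost-sure winning, because Player 0 can use statistics. Nor can we restrict the adversary to distributions that the models have in common. He can imitate two models while producing, infinitely often, an outcome that no common distribution allows (Example 4.2). Section 3 identifies the right local condition and tests it by linear programming. Section 4 turns it into tests that work on *every* play, which lets Player 0 simulate a game of perfect information.

**Related works.** Boolean combinations of criteria in MDPs are studied in [4], values under a sure constraint for finite-memory controllers in [25], quantitative robust MDPs in [2], and approximation of MEMDP values in [6, 9]. Our results concern general strategies. They do not subsume the finite-memory results of [12], or the polynomial bound of [9] for a fixed number of exact models.

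We borrow several ideas. The recursion on sets of models comes from the MEMDP literature. Testing forecasts by betting goes back to Ville; see [21], and [24] for betting against two forecasters at once. Lemma 3.2 uses the known duality between bets and reverse information projections [18]. Playing in rounds with vanishing probabilities is familiar from concurrent games [15], and Section 5 uses value classes as in [11].

## 2 Background

We write $\mathcal D(S)$ for the distributions over a finite set $S$, and $\mathrm{KL}(p\|q)=\sum_w p(w)\log\frac{p(w)}{q(w)}$.

**Multi-model games.** A game graph has a finite set of configurations $V=V_0\uplus V_e$, belonging to Player 0 and to the environment. Every $v$ has a nonempty set $E(v)$ of successors. A *model* $j\in\{1,\dots,k\}$ consists of:

- a nonempty compact convex set $K_j(v)\subseteq\mathcal D(E(v))$ for each $v\in V_e$;
- a priority function $\alpha_j:V\to\{0,\dots,d\}$.

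The condition $W_j$ contains the plays whose least recurring $\alpha_j$-priority is even. The models in a given set $L$ are *limit-sure*, and the others are *almost-sure*.

The game is *polytopic* if each $K_j(v)$ is given by rational linear inequalities, possibly with auxiliary variables. This covers intervals, $\ell_1$-balls and lists of vertices.

**Strategies and winning.** A strategy $\sigma$ of Player 0 maps each history ending in $V_0$ to a distribution over successors. A *$j$-strategy* $\pi$ of Player 1 maps each history ending in $v\in V_e$ to a member of $K_j(v)$. By convexity, further randomization would not help him. Let
$$\mathrm{err}_j(\sigma,v)=\sup_{j\text{-strategies }\pi}\mathrm{Prob}_v^{\sigma,\pi}(\neg W_j).$$
For a set $I$ of models, $\sigma$ *$\varepsilon$-wins $I$* from $v$ if this error is $0$ for $j\in I\setminus L$ and at most $\varepsilon$ for $j\in I\cap L$.

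The set $\mathrm{Win}(I)$ contains the configurations from which, for every $\varepsilon>0$, some strategy $\varepsilon$-wins $I$. In particular $\mathrm{Win}(\emptyset)=V$. By finiteness there is $\varepsilon_0>0$ such that, for all $I$ and $v$, the existence of a strategy that $\varepsilon_0$-wins $I$ from $v$ implies $v\in\mathrm{Win}(I)$. The decision problem asks whether $v\in\mathrm{Win}(\{1,\dots,k\})$.

**Special cases.** An ordinary Player 1 configuration has $K_j(v)=\mathcal D(E(v))$ for all $j$. In a nominal model, each stochastic configuration has a singleton set. A *sure* condition is an almost-sure model with $K_j(v)=\mathcal D(E(v))$ everywhere. A pure strategy has error $0$ in that model exactly when all its plays satisfy $W_j$. As pure strategies will suffice, this captures sure winning.

**Residual strategies.** An edge $(v,w)$ is *possible* for $j$ if $v\in V_0$ or some $q\in K_j(v)$ has $q(w)>0$. Let $I[v,w]$ be the set of models in $I$ for which it is possible. A history that is consistent with $\sigma$ and uses only edges possible for $j$ has positive probability under some $j$-strategy.

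Let $\sigma_h$ be the continuation of $\sigma$ after the history $h$, started in the last configuration of $h$. Player 1 can change his strategy after $h$. So, for every prefix-free set $H$ of histories and every $j$-strategy $\pi$,
$$\mathrm{err}_j(\sigma,v)\ \ge\ \sum_{h\in H}\mathrm{Prob}_v^{\sigma,\pi}(h)\,\mathrm{err}_j(\sigma_h).\tag{1}$$
Applying (1) to a single step gives the following.

**Lemma 2.1.** *There is a constant $M$, depending only on the game, such that the following holds whenever $\sigma$ $\varepsilon$-wins $I$ from $v$ and $w\in E(v)$. If $v\in V_e$, then $\sigma_{vw}$ $M\varepsilon$-wins $I[v,w]$. If $v\in V_0$ and $\sigma$ chooses $w$ with probability at least $\sqrt\varepsilon$, then $\sigma_{vw}$ $\sqrt\varepsilon$-wins $I$.*

We use these known facts.

**Theorem 2.2.** *Consider a finite turn-based stochastic game of perfect information in which Player 0 has a conjunction of parity conditions.*

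1. *The game has a value, and Player 1, whose condition is Rabin, has a pure memoryless strategy optimal from every configuration [8].*
2. *For a single parity condition, Player 0 has such a strategy too [11].*
3. *If Player 1 has no choices, one can decide in polynomial time whether some end component satisfies the conjunction. If such a component is reachable from every configuration, Player 0 wins with probability 1 [8, 14].*

We also use three standard facts from probability:

- Ville's inequality: a nonnegative supermartingale starting at $1$ reaches $\lambda$ with probability at most $1/\lambda$.
- The chain rule: the relative entropy of two processes is the expected sum, under the first, of their one-step relative entropies.
- Pinsker's inequality: total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

## 3 Credible Pairs

Fix $v\in V_e$. Can the adversary make exactly the outcomes in $F$ recur at $v$, while all models in $J$ remain believable? We first describe what would prevent him.

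**Definition 3.1.** Let $\emptyset\ne F\subseteq E(v)$ and let $J$ be a set of models. A *Dutch book* for $(F,J)$ is a family of functions $f_j:F\to(0,\infty)$, $j\in J$, such that:

- $\sum_{w\in F}q(w)f_j(w)\le1$ for all $j\in J$ and $q\in K_j(v)$;
- $\prod_{j\in J}f_j(w)\ge1$ for all $w\in F$, with strict inequality for some $w$.

The pair $(F,J)$ is *credible* if it has no Dutch book. In particular, $(F,\emptyset)$ is credible.

The function $f_j$ is a bet that model $j$ considers fair or unfavourable. Yet the product of the capitals cannot fall while the outcomes stay in $F$.

**Lemma 3.2.** *The pair $(F,J)$ is credible iff for every $z\in F$ and $\eta>0$ there are $p\in\mathcal D(F)$ and $q_j\in K_j(v)$, $j\in J$, with*
$$\sum_{j\in J}\mathrm{KL}(p\|q_j)<\eta\,p(z).$$

So a pair is credible exactly when each of its outcomes can be produced at an arbitrarily small expected cost in relative entropy.

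**Lemma 3.3.** *In polytopic games, credibility is decidable in polynomial time. For a pair that is not credible, one can compute a Dutch book $f_j(w)=r^{g_j(w)}$ with rational $r>1$ and integers $g_j(w)$.*

Both lemmas are proved in the Appendix.

## 4 Multi-Model Parity Games

### 4.1 Spoilers

Fix a nonempty set $I$ of models and $U\subseteq V$. An edge is *internal* if both its ends are in $U$ and it is possible for all models in $I$. A pair $(F,J)$ at $v\in U\cap V_e$ is *admissible* if it is credible, all edges from $v$ to $F$ are internal, and $I\cap L\subseteq J\subseteq I$.

A *spoiler* for $(U,I)$ is a nonempty set $D\subseteq U$, with an admissible pair $(F_v,J_v)$ for each $v\in D\cap V_e$, such that:

- **(S1)** $F_v\subseteq D$ for $v\in D\cap V_e$, and $E(v)\cap U\subseteq D$ for $v\in D\cap V_0$.
- **(S2)** Every end component $C\subseteq D$ has a *culprit*: a model $j\in I$ such that $\min\alpha_j(C)$ is odd and $j\in J_v$ for all $v\in C\cap V_e$.

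End components refer to the MDP in which each $v\in D\cap V_e$ moves at random to $F_v$. That is, $C$ contains $F_v$ for each of its environment configurations, is strongly connected in this MDP, and contains a cycle.

The set $U$ is *$I$-safe* if:

- **(C1)** $U\subseteq\mathrm{Win}(I\setminus\{j\})$ for all $j\in I\cap L$.
- **(C2)** Every $v\in U\cap V_0$ has a successor in $U$.
- **(C3)** For $v\in U\cap V_e$ and $w\in E(v)$, we have $w\in U$ if $I[v,w]=I$, and $w\in\mathrm{Win}(I[v,w])$ otherwise.

**Theorem 4.1.** *In every multi-model game and for every nonempty $I$, $\mathrm{Win}(I)$ is the largest $I$-safe set that has no spoiler. More precisely:*

1. *If $U$ is $I$-safe and $(U,I)$ has no spoiler, then for every $\varepsilon>0$ and $v\in U$ some pure strategy $\varepsilon$-wins $I$ from $v$.*
2. *$\mathrm{Win}(I)$ is $I$-safe. If $U\supseteq\mathrm{Win}(I)$, every spoiler for $(U,I)$ is disjoint from $\mathrm{Win}(I)$.*

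**Example 4.2.** At $s$, Player 0 chooses one of two rooms $r_1,r_2\in V_e$. From $r_i$ the play moves to $a_i$, $b_i$ or $c_i$, and then returns to $s$. There are two almost-sure models, and each uses the same set of distributions over $(a,b,c)$ in both rooms. The condition $W_j$ requires that $c_{3-j}$ is visited finitely often. In the instances below all edges are possible for both models, so $V$ is safe.

If $(\{a,b,c\},\{1,2\})$ is credible, using it in both rooms gives a spoiler, and Player 0 loses. If no pair $(F,\{1,2\})$ is credible, she wins. Indeed, a spoiler would contain both rooms, and the end component through room $i$ alone would need the culprit $3-i$. Then $J_{r_i}=\{3-i\}$, and the union of the two components would have no culprit.

(a) Let all probabilities be at least $0.1$, and take $x,y\in[0.1,0.8]$. Model 1 requires $q(c)\le x$, and model 2 requires $q(c)\ge y$. By Lemma 3.2 and compactness, Player 0 wins iff $x<y$. The supports do not depend on $x$ and $y$.

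(b) Let model 1 allow $q_1^t=(\frac12-t,\frac12,t)$ and model 2 allow $q_2^t=(\frac12,\frac12-t,t)$, for $0\le t\le\frac14$. Their only common distribution never produces $c$. However, $\mathrm{KL}(q_1^t\|q_2^t)=O(t^2)$, while every outcome has probability at least $t$. Hence $(\{a,b,c\},\{1,2\})$ is credible, and Player 0 loses.

We derive Theorem 4.1 from two lemmas, one for each player.

### 4.2 Winning by Betting

**Lemma 4.3.** *Suppose that $U$ satisfies (C2) and $(U,I)$ has no spoiler. For every $\varepsilon>0$ there is a pure strategy, defined up to the first non-internal edge, that never itself leaves $U$ and that raises* alarms *for models of $I$ as a function of the history. From every configuration of $U$ it satisfies the following.*

1. *For $j\in I$, against every $j$-strategy, the expected number of alarms for $j$ is at most $\varepsilon$.*
2. *Consider any infinite play consistent with the strategy that uses only internal edges and has no alarm for a model in $L$. For each $j\in I$, this play satisfies $W_j$ or has infinitely many alarms for $j$.*

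*Proof.* **A game of perfect information.** We define a finite stochastic game $\hat G$ on $U$. Its moves produce letters from the disjoint union $U\uplus I$.

- Player 0 moves along internal edges. A move to $w$ produces the letter $w$.
- At $v\in U\cap V_e$, Player 1 announces an admissible pair $(F,J)$. If there is none, the game moves to a sink that is winning for Player 0.
- After an announcement, a letter is drawn uniformly from $F\cup(I\setminus J)$. If it is a configuration, the game moves there. If it is a model, the game stays at $v$.

Extend $\alpha_j$ to all letters by giving priority $0$ to the letter $j$ and priority $d$ to the other models. Player 0's objective $\Omega$ is the conjunction of these parity conditions over $j\in I$. A word with infinitely many configuration letters is in $\Omega$ iff, for each $j\in I$, the letter $j$ recurs or the configuration letters satisfy $W_j$.

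Fix an optimal pure memoryless strategy of Player 1 (Theorem 2.2(1)). In the resulting MDP, let $D$ be the set of configurations of $U$ that can reach neither the sink nor an end component satisfying $\Omega$. Suppose that $D$ is nonempty. With the announced pairs it satisfies (S1). Each end component $C\subseteq D$ violates the extended condition of some $j$, and this $j$ is a culprit. So $D$ is a spoiler, contrary to assumption. By Theorem 2.2(3), $\hat G$ has value $1$ everywhere.

Take a deterministic parity automaton for $\Omega$ with all states reachable. Since $\Omega$ is prefix-independent, the automaton accepts $\Omega$ from each state. By Theorem 2.2(2), Player 0 has a pure memoryless strategy $s$ in the product that wins with probability $1$ from *every* position $(v,m)$. The automaton state $m$ depends on the letters only, and not on the announcements.

**Tests.** In the real game nothing is announced, so Player 0 generates the model letters herself. For every position $x=(v,m)$ with $v\in V_e$, and every non-credible pair $(F,J)$ at $v$ with $J\subseteq I$, she fixes a Dutch book $(f_j)$ and keeps a *test*. Let $T\ge1$ bound the total number of tests.

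A test is fed some of the outcomes at $v$ and works in runs $n=1,2,\dots$.

- A run starts with capital $1$ for each $j\in J$.
- An outcome $w\in F$ multiplies capital $j$ by $f_j(w)$, for each $j\in J$.
- If some capitals reach $2^nT/\varepsilon$, the test raises an alarm for each of the corresponding models, and the run ends.
- An outcome outside $F$ ends the run without an alarm.

Alarms raised by the tests of $x$ enter a queue belonging to $x$.

**The strategy.** Player 0 tracks a position $x=(v,m)$, where $v$ is the current configuration.

- If $v\in V_0$, she moves as $s$ prescribes and updates $m$ with the resulting letter.
- If $v\in V_e$ and the queue of $x$ is nonempty, she removes one alarm $j$ and updates $m$ with the letter $j$. The real game does not move.
- If $v\in V_e$ and the queue of $x$ is empty, she waits for the real outcome $w$. She feeds it to all tests of $x$ and updates $m$ with the letter $w$.

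The second case shortens a queue, so it occurs only finitely often between real moves.

**Property 1.** Fix a test, a run number $n$ and a model $j$ of that test. Whether the next outcome is fed to this run is decided before the outcome is drawn. Keep capital $j$ constant when the run is not fed, and set it to $0$ if the run ends on an outcome outside $F$. Under every $j$-strategy this is a nonnegative supermartingale. By Ville's inequality, the run raises an alarm for $j$ with probability at most $2^{-n}\varepsilon/T$. Summing over runs and tests gives property 1.

**Property 2.** Fix a play as in the statement, and let $X$ be the set of positions tracked infinitely often. Let $x=(v,m)\in X$ with $v\in V_e$. Infinitely many outcomes are fed at $x$. Otherwise its queue would receive finitely many alarms, and $x$ would be visited finitely often.

Let $F_x$ be the set of outcomes fed infinitely often at $x$. Let $J_x$ be the set of models of $I$ that enter its queue only finitely often. The queue is emptied before each feeding, so the letters read infinitely often at $x$ are exactly $F_x\cup(I\setminus J_x)$.

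Suppose that $(F_x,J_x)$ is not credible. From some point on, its test at $x$ receives only outcomes in $F_x$. None of them decreases the product of the capitals, and a recurring one multiplies it by a constant greater than $1$. Every run from then on therefore ends in an alarm. Some model of $J_x$ enters the queue infinitely often, a contradiction.

Thus $(F_x,J_x)$ is credible. It is admissible, since all edges of the play are internal and no model in $L$ is alarmed.

In the product, let Player 0 follow $s$ and let Player 1 announce $(F_x,J_x)$ at each such $x$. In the resulting Markov chain $X$ is closed, because every letter that can be drawn at $x$ is actually read there infinitely often. It is strongly connected, because the tracked sequence eventually follows this chain and visits all of $X$ infinitely often. As $s$ wins with probability $1$ from $X$, the least automaton priority in $X$ is even. The word that Player 0 reads is therefore in $\Omega$, which is property 2. ∎

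### 4.3 Losing to Imitation

In this subsection a play is *stopped* when it first leaves $U$. A culprit of an infinite play means a culprit of its set of recurring configurations.

**Lemma 4.4.** *Let $D$ be a spoiler for $(U,I)$, let $v_0\in D$, let $\sigma$ be any strategy, and let $\delta>0$. There is a probability measure $Q$ on stopped plays from $v_0$ with the following properties.*

1. *Almost surely, either the play is stopped by a move of Player 0, or it stays in $D$ and its recurring configurations form an end component.*
2. *For every $j\in I\cap L$ there is a $j$-strategy $\pi_j$ such that the law of the stopped play under $\sigma$ and $\pi_j$ is within total variation distance $\delta$ of $Q$.*
3. *Suppose that $\sigma$ $\varepsilon$-wins a set $I'\subseteq I$ from $v_0$. Call a stopped play* bad *if it is infinite and has a culprit in $I'$, or if it is a finite history $h$ such that $\sigma_h$ does not $\sqrt\varepsilon$-win $I'$. Then*
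$$Q(\text{bad})\le|I'|(\varepsilon+\sqrt\varepsilon+2\delta).$$

*Proof.* Under $Q$, Player 0 follows $\sigma$, and each $v\in D\cap V_e$ works in its own rounds $n=1,2,\dots$. The *target* $z$ of round $n$ is the $n$-th entry in a cyclic enumeration of $F_v$. Take $p$ and $(q_j)_{j\in J_v}$ from Lemma 3.2, for this $z$ and $\eta=2^{-n}\delta^2/|V|$. At each visit to $v$ the outcome is drawn from $p$, and the round ends when $z$ is drawn.

The current rounds are determined by the history. So we can define a $j$-strategy $\pi_j$ that plays the current $q_j$ at $v$ whenever $j\in J_v$, and plays arbitrarily elsewhere.

If $v$ is visited infinitely often, then almost surely all its rounds end, and all outcomes in $F_v$ recur. Together with (S1), this gives property 1.

Charge each visit to $v$ the cost $\sum_{j\in J_v}\mathrm{KL}(p\|q_j)$. A round contains at most $1/p(z)$ visits in expectation, so its expected cost is at most $\eta$. The expected total cost is therefore at most $\delta^2$. The same bound holds for the remaining cost after any history of positive probability. A model $j\in I\cap L$ belongs to every $J_v$, so the chain rule and Pinsker's inequality give property 2.

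For property 3, first let $j\in I'\cap L$. Under $\pi_j$, the condition $W_j$ fails with probability at most $\varepsilon$. By (1), the play stops at some $h$ with $\mathrm{err}_j(\sigma_h)>\sqrt\varepsilon$ with probability at most $\sqrt\varepsilon$. By property 2, model $j$ contributes at most $\varepsilon+\sqrt\varepsilon+2\delta$.

Now let $j\in I'\setminus L$. Every history $h$ with $Q(h)>0$ is consistent with $\sigma$ and uses only edges possible for $j$. So $\mathrm{err}_j(\sigma_h)=0$ by (1). It remains to show that $j$ is almost surely not a culprit.

Suppose otherwise, and let $B=\{v\in D\cap V_e:j\notin J_v\}$. A play with culprit $j$ visits $B$ finitely often. Hence there is a history $h$ with $Q(h)>0$ from whose end, with positive conditional probability, the play stays in $D\setminus B$ forever and violates $W_j$.

Stop the continuation of $h$ also on reaching $B$. By the cost bound and the chain rule, its law under $Q$ has finite relative entropy with respect to its law under $\sigma$ and $\pi_j$. It is therefore absolutely continuous with respect to the latter. This gives $\mathrm{err}_j(\sigma_h)>0$, a contradiction. ∎

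*Proof of Theorem 4.1.* We begin with part 2. For $\mathrm{Win}(I)$, condition (C1) is immediate, and (C2) and (C3) follow from Lemma 2.1 with $\varepsilon$ small.

Let $U\supseteq\mathrm{Win}(I)$, and suppose that a spoiler contains $v_0\in\mathrm{Win}(I)$. Take $\sigma$ that $\varepsilon$-wins $I$ from $v_0$, where $\sqrt\varepsilon\le\varepsilon_0$, and apply Lemma 4.4 with $I'=I$. Almost every infinite stopped play has a culprit by (S2). Every finite one ends outside $\mathrm{Win}(I)$. So $Q(\text{bad})=1$, which is impossible for small $\varepsilon$ and $\delta$.

We prove part 1 by induction on $|I|$. By the induction hypothesis and part 2, pure strategies suffice on $\mathrm{Win}(I')$ for all $I'\subsetneq I$. Player 0 follows Lemma 4.3 with parameter $\varepsilon/2$ until one of the following happens. The first rule has precedence.

- A non-internal edge $(v,w)$ is taken. By (C3), $I[v,w]\ne I$ and $w\in\mathrm{Win}(I[v,w])$. She switches to a pure strategy that $\varepsilon/2$-wins $I[v,w]$.
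- A model $i\in L$ is alarmed. By (C1), she can switch to a pure strategy that $\varepsilon/2$-wins $I\setminus\{i\}$.

Fix $j\in I$ and a $j$-strategy. The first rule discards $j$ with probability $0$.

If $j\notin L$, the second rule never discards $j$. Almost surely there are finitely many alarms for $j$, so almost all plays without a switch satisfy $W_j$. The error is $0$.

If $j\in L$, all plays without a switch satisfy $W_j$. The second rule discards $j$ with probability at most $\varepsilon/2$, and the other switches contribute error at most $\varepsilon/2$. ∎

In polytopic games these strategies are computable. By Lemma 3.3, their only unbounded memory consists of the run numbers and the integer exponents of the capitals. Unbounded memory is unavoidable already for sure-almost-sure MDPs [12].

### 4.4 Complexity

**Corollary 4.5.** *Deciding the winner of a polytopic multi-model game is PSPACE-complete. For every fixed $k\ge2$ it is coNP-complete.*

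*Proof.* To compute $\mathrm{Win}(I)$, start with $U=V$. Repeatedly delete a configuration that violates (C1)–(C3), or the set $D$ of a spoiler. By Theorem 4.1(2), the inclusion $U\supseteq\mathrm{Win}(I)$ is preserved. By Theorem 4.1(1), equality holds when nothing more can be deleted.

A spoiler has polynomial size and can be verified in polynomial time. Admissibility is checked by Lemma 3.3. For (S2), change $\alpha_j$ to $0$ at the environment configurations with $j\notin J_v$. Then (S2) says that no end component satisfies all the changed conditions, and Theorem 2.2(3) applies.

The procedure calls itself only on proper subsets of $I$, so the recursion has depth at most $k$. Enumerating candidate spoilers gives a polynomial-space algorithm.

For fixed $k$, guess a sequence of deletions for each of the $2^k$ sets $I$, in order of size. In (C1) and (C3), use the supersets of the winning regions obtained so far. Every deletion remains sound, and some guess yields the exact regions. Hence losing is in NP.

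Almost-sure reachability in MEMDPs is PSPACE-hard [23]. It is the special case with singleton sets and absorbing targets. Two sure models express non-stochastic games with a conjunction of two parity conditions, which are coNP-hard [10]. ∎

**Remark 4.6.** The PSPACE upper bound extends to compact convex sets given by polynomial inequalities, such as Euclidean balls. The existence of a Dutch book is then an $\exists\forall$ sentence over the reals, and such sentences are decidable in PSPACE [20].

## 5 Optimizing One Model

We now add a model $0$, in which Player 0 wants the probability of $W_0$ to be as large as possible. For $I\subseteq\{1,\dots,k\}$ and $v\in\mathrm{Win}(I)$, let
$$\mathrm{val}(v,I)=\lim_{\varepsilon\downarrow0}\ \sup\{1-\mathrm{err}_0(\sigma,v):\sigma\ \varepsilon\text{-wins }I\text{ from }v\}.$$
If $I$ has no limit-sure model, this is simply the supremum over the strategies that win $I$.

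**Theorem 5.1.** *In polytopic games, $\mathrm{val}(v,I)$ is rational and computable in exponential time. For every $\varepsilon>0$, some pure strategy $\varepsilon$-wins $I$ and guarantees $W_0$ with probability at least $\mathrm{val}(v,I)-\varepsilon$ in model $0$.*

In the definition of spoilers and in Lemmas 4.3 and 4.4, we count model $0$ as a member of $L$. For $u:\mathrm{Win}(I)\to[0,1]$ and an edge $(v,w)$ leaving $v\in\mathrm{Win}(I)\cap V_e$, put
$$u[v,w]=\begin{cases}u(w)&\text{if }I[v,w]=I,\\ \mathrm{val}(w,I[v,w])&\text{otherwise.}\end{cases}$$
This is defined because $\mathrm{Win}(I)$ is $I$-safe. Call $u$ a *certificate* if the following hold on $\mathrm{Win}(I)$.

- **(V1)** $u(v)\le\mathrm{val}(v,I\setminus\{j\})$ for all $j\in I\cap L$.
- **(V2)** Every $v\in V_0$ has a successor $w\in\mathrm{Win}(I)$ with $u(w)=u(v)$.
- **(V3)** $u(v)\le\sum_wq(w)u[v,w]$ for all $v\in V_e$ and $q\in K_0(v)$.
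- **(V4)** For each $c>0$, there is no spoiler for $(u^{-1}(c),I\cup\{0\})$.

**Lemma 5.2.** *The function $\mathrm{val}(\cdot,I)$ is a certificate.*

*Proof.* Condition (V1) is immediate, and (V3) follows from (1) and Lemma 2.1.

For $v\in V_0$ we have
$$\mathrm{val}(v,I)=\max\{\mathrm{val}(w,I):w\in E(v)\cap\mathrm{Win}(I)\}.\tag{2}$$
The inequality $\ge$ is clear. For $\le$, apply Lemma 2.1 to the successors chosen with probability at least $\sqrt\varepsilon$. The remaining successors have total probability at most $|V|\sqrt\varepsilon$. This proves (V2).

Suppose that the level set of $c>0$ has a spoiler containing $v_0$. Let $c'$ be the largest value below $c$, or $0$ if there is none. Take $\sigma$ that $\varepsilon$-wins $I$ from $v_0$, with $\sqrt\varepsilon\le\varepsilon_0$. Apply Lemma 4.4 to the models $I\cup\{0\}$, with $I'=I$. Almost every stopped play that is not bad has one of two forms.

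- It is infinite with culprit $0$, and so violates $W_0$.
- It is a history $h$ ending with a move of Player 0, and $\sigma_h$ $\sqrt\varepsilon$-wins $I$. Then $h$ ends in $\mathrm{Win}(I)$, at a value at most $c'$ by (2). Hence $1-\mathrm{err}_0(\sigma_h)\le c'+o(1)$ as $\varepsilon\to0$, uniformly in $\sigma$ and $h$.

Let Player 1 follow $\pi_0$ until the play is stopped, and then respond near-optimally in model $0$. Lemma 4.4(2) gives
$$1-\mathrm{err}_0(\sigma,v_0)\le c'+o(1)+Q(\text{bad})+\delta.$$
Letting $\delta$ and $\varepsilon$ tend to $0$ gives $c\le c'$, a contradiction. ∎

**Lemma 5.3.** *Let $u$ be a certificate, $v_0\in\mathrm{Win}(I)$ and $\varepsilon>0$. Some pure strategy $\sigma$ $\varepsilon$-wins $I$ from $v_0$ and has $1-\mathrm{err}_0(\sigma,v_0)\ge u(v_0)-\varepsilon$. In particular, $u\le\mathrm{val}(\cdot,I)$.*

*Proof.* We use induction on $|I|$. Fix $N\ge2$ and $\delta>0$. To *give up* means to switch to a pure strategy that $\delta$-wins $I$. For $I'\subsetneq I$, to *descend to $I'$* means to switch to a pure strategy that $\delta$-wins $I'$ and guarantees $\mathrm{val}(\cdot,I')-\delta$ in model $0$. Such strategies exist by Lemma 5.2 and the induction hypothesis.

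Player 0 plays in phases. Suppose that a phase starts at a configuration where $u=c$. If $c=0$, she gives up. Otherwise she follows Lemma 4.3 for $(u^{-1}(c),I\cup\{0\})$, with parameter $\delta$ and fresh tests. This is allowed by (V2) and (V4).

The phase ends at the first non-internal edge, or at the first alarm for a model in $L$, including $0$. Let $(v,w)$ be its last edge. She applies the first rule that fits.

1. If $I[v,w]\ne I$, descend to $I[v,w]$.
2. If some $j\in I\cap L$ is alarmed, descend to $I\setminus\{j\}$.
3. If model $0$ is alarmed, or the edge is impossible for model $0$, or this was phase $N$, give up.
4. Otherwise $u(w)\ne u(v)$. Start a new phase.

There are at most $N$ phases. As in the proof of Theorem 4.1, this strategy $(N+1)\delta$-wins $I$.

Fix a $0$-strategy. Let $X_t$ be the value of $u$ at time $t$ while the phases last. When the last phase ends with the edge $(v,w)$, freeze the process at $u[v,w]$. If she gives up at value $0$, freeze it at $0$.

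Player 0's moves preserve $u$, so (V3) makes $X_t$ a submartingale with values in $[0,1]$. Consequently $\mathbb E[X_\infty]\ge u(v_0)$, and
$$\mathbb E\sum_t(X_{t+1}-X_t)^2\le\sum_t\mathbb E[X_{t+1}^2-X_t^2]\le1.$$
Let $\gamma>0$ be a lower bound on the gaps between distinct values of $u$. Each use of rule 4 is a jump of at least $\gamma$. So phase $N$ is reached with probability at most $1/((N-1)\gamma^2)$. Model $0$ is alarmed with probability at most $N\delta$, and edges impossible for it have probability $0$.

Apart from the plays on which rule 3 is applied, $W_0$ holds with conditional probability at least $X_\infty-\delta$:

- a phase that never ends satisfies $W_0$, by Lemma 4.3(2);
- after rule 1, the bound holds by the definition of descending;
- after rule 2, it holds by (V1);
- at value $0$, it is trivial.

Thus $W_0$ has probability at least $u(v_0)-(N+1)\delta-1/((N-1)\gamma^2)$. Choose $N$ large and then $\delta$ small. ∎

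*Proof of Theorem 5.1.* By the two lemmas, $\mathrm{val}(\cdot,I)$ is the greatest certificate and is approached by pure strategies. We compute it for all $I$ in order of size.

Enumerate the partitions of $\mathrm{Win}(I)$ into blocks, with at most one block marked. Retain a partition if each Player 0 configuration has a successor in its own block, and no unmarked block has a spoiler for $I\cup\{0\}$. For each retained partition, maximize $\sum_vu(v)$ subject to these linear constraints:

- $u$ takes values in $[0,1]$, is constant on blocks, and is $0$ on the marked block;
- (V1) holds, and (V3) holds for each vertex $q$ of $K_0(v)$.

A feasible solution with distinct values on distinct blocks is a certificate. If the program is feasible, compute an optimal solution, and keep it if it has this property.

Consider the partition into level sets of $\mathrm{val}$, with the zero level marked if there is one. Here $\mathrm{val}$ is feasible. For any feasible $u$ and small $\theta>0$, the function $(1-\theta)\mathrm{val}+\theta u$ is feasible and has distinct values on distinct blocks. It is therefore a certificate, which gives $u\le\mathrm{val}$. So $\mathrm{val}$ is the unique optimum of this program, and it is the pointwise maximum of the solutions kept.

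Each program has at most $|V|$ variables and exponentially many constraints. Each constraint is a linear inequality in the variables and the previously computed values, with rational coefficients of polynomial bit length. By Cramer's rule, processing one set $I$ multiplies a common denominator of all values by an integer of polynomial bit length. All values are thus rational and have exponentially many bits, and the total time is exponential. ∎

## 6 Conclusions and Future Work

We have shown that sure, almost-sure and limit-sure parity requirements can be combined over any finite number of polytopic models, together with one probability to be optimized. All the statistical information needed for qualitative winning is contained in the credible pairs of the individual configurations.

Our treatment is limited to turn-based games, general strategies and a single quantitative objective. Concurrent moves, the finite-memory problem for many models, and the exact complexity of computing the value remain open here.

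## A Appendix: Proofs from Section 3

*Proof of Lemma 3.2.* Suppose that $(f_j)$ is a Dutch book whose product exceeds $1$ at $z$. For $p\in\mathcal D(F)$ and $q_j\in K_j(v)$, Jensen's inequality gives
$$p\cdot\log f_j\le\mathrm{KL}(p\|q_j)+\log\sum_{w\in F}q_j(w)f_j(w)\le\mathrm{KL}(p\|q_j).$$
Summing over $j$ yields $\sum_j\mathrm{KL}(p\|q_j)\ge p(z)\log\prod_jf_j(z)$. So the stated condition fails for small $\eta$.

Conversely, let $(F,J)$ be credible. If $J=\emptyset$, take $p(z)=1$. Otherwise, every $w\in F$ is possible for every $j\in J$, since if not, setting $f_j(w)=2$ and all other entries to $1$ would give a Dutch book. Let
$$\Gamma_j=\Big\{g\in\mathbb R^F:\sum_{w\in F}q(w)e^{g(w)}\le1\text{ for all }q\in K_j(v)\Big\},\qquad\Gamma=\sum_{j\in J}\Gamma_j.$$
Each $\Gamma_j$ is closed, convex and downward closed, contains $0$, and is bounded above in every coordinate. The sum $\Gamma$ has the same properties. In particular it is closed, because the upper bounds force the summands of a convergent sequence to be bounded.

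Credibility implies $\eta\mathbf 1_z\notin\Gamma$. Strict separation gives a nonzero vector $p$ with
$$\sum_{j\in J}\sup_{g\in\Gamma_j}p\cdot g=\sup_{g\in\Gamma}p\cdot g<\eta\,p(z).$$
As $\Gamma$ is downward closed, $p\ge0$, and we normalize $p$ to a distribution.

Let $q_j$ minimize $\mathrm{KL}(p\|\cdot)$ on $K_j(v)$. The minimum is attained by compactness and lower semicontinuity. It is finite because, by convexity, some member of $K_j(v)$ is positive on $F$.

Put $f=p/q_j$ on the support of $p$, and $f=0$ elsewhere on $F$. Differentiating along the segment from $q_j$ to any $q\in K_j(v)$ gives $\sum_{w\in F}q(w)f(w)\le1$. Hence $g_\theta=\log((1-\theta)f+\theta)$ belongs to $\Gamma_j$ for $0<\theta<1$. As $\theta\to0$, we have $p\cdot g_\theta\to\mathrm{KL}(p\|q_j)$. Thus $\mathrm{KL}(p\|q_j)\le\sup_{g\in\Gamma_j}p\cdot g$, and the claim follows. ∎

*Proof of Lemma 3.3.* Let $K_j^F=\{q\in K_j(v):q(F)=1\}$. Consider families $g=(g_j)_{j\in J}$ of vectors in $\mathbb R^F$ with the following property.

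$(*)$ We have $\sum_jg_j\ge0$. Moreover, for all $j\in J$ and $q\in K_j^F$, either $q\cdot g_j<0$ or $g_j$ vanishes on the support of $q$.

We claim that a Dutch book exists iff $(*)$ has a solution with $\sum_jg_j\ne0$.

Given a Dutch book, take $g_j=\log f_j$. Jensen's inequality gives $q\cdot g_j\le0$ for $q\in K_j^F$, with equality only if $g_j$ is zero on the support of $q$.

Conversely, given such a solution, take $f_j=e^{\theta g_j}$. For each of the finitely many vertices $q$ of $K_j(v)$, the inequality $\sum_{w\in F}q(w)f_j(w)\le1$ holds for all small $\theta>0$:

- if $q(F)<1$, it holds by continuity;
- if $q(F)=1$ and $q\cdot g_j<0$, it follows from the derivative at $\theta=0$;
- in the remaining case it is an equality.

We solve $(*)$ by facial reduction [13]. Maintain sets $Z_j\subseteq F$, initially empty, and the cone
$$\mathcal C=\Big\{g:\ \sum_jg_j\ge0,\quad q\cdot g_j\le0\text{ for all }j\text{ and }q\in K_j^F,\quad g_j=0\text{ on }Z_j\text{ for all }j\Big\}.$$
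The invariant is that $\mathcal C$ contains all solutions of $(*)$. By linear programming duality, $\mathcal C$ is the projection of a polyhedron with a description of polynomial size. So a rational point $g^*$ in its relative interior can be found in polynomial time.

By linear programming, compute the union $Z_j'$ of the supports of those $q\in K_j^F$ with $q\cdot g_j^*=0$. For such a $q$, the linear form $q\cdot g_j$ is nonpositive on $\mathcal C$ and vanishes at a relative interior point. It therefore vanishes on all of $\mathcal C$, and every solution of $(*)$ has $g_j=0$ on $Z_j'$. Add $Z_j'$ to $Z_j$ and repeat.

After at most $|J||F|$ enlargements nothing is added, and then $g^*$ solves $(*)$. If $\sum_jg_j^*=0$, the same relative-interior argument shows that $\sum_jg_j=0$ throughout $\mathcal C$, so the pair is credible.

Otherwise the pair is not credible. Scale $g^*$ to integers and try $r=1+2^{-n}$ for $n=1,2,\dots$. For large $n$ the functions $r^{g_j^*}$ form a Dutch book, and this can be checked by linear programming. ∎
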